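# Instance-optimal histogram estimation under user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a histogram can be released under user-level $(\varepsilon,\delta)$-differential privacy when users hold arbitrary data. Existing algorithms compete with the best clipping threshold. We compete with all private mechanisms, including those designed with knowledge of the dataset.

We first give a combinatorial quantity $\Phi(D)$ that determines the optimal error around every dataset $D$, up to polylogarithmic factors. One near-linear-time algorithm has error $\tilde O(\Phi(D))$ on every dataset and in every symmetric norm, over bounded and unbounded domains. Every private mechanism has error at least $\Phi(D)/12$ on some dataset obtained from $D$ by deleting samples whose histogram has norm at most $\Phi(D)$.

We then consider a stronger competitor, which only has to tolerate the removal of whole users and a uniform cap on multiplicities. If each user holds at most $s$ distinct items, the optimal competitive ratio at constant $\varepsilon$ is $\tilde\Theta(s^{2/5})$ in $\ell_1$ and $\tilde\Theta(s^{1/3})$ in $\ell_2$. It is attained in polynomial time.

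## 1 Introduction

Differential privacy (DP) at the user level protects everything that one person contributes to a dataset. For histograms this can be expensive, because one person may affect many counts by large amounts. The usual remedy is to clip each contribution and add noise proportional to the clipping threshold.

Liu et al. (2022) showed how to choose this threshold privately. Up to additive terms, their $\ell_1$ error is within a factor of two of the best threshold over bounded domains, and within a logarithmic factor over unbounded domains. They point out that the comparison covers only algorithms that clip and add noise. This leaves the underlying question open:

> *What is the smallest error that any private mechanism can achieve on a given collection of users, and can one algorithm achieve it on every collection?*

A mechanism that ignores its input is exact on one dataset. A competitor that knows $D$ must therefore also be tested on some related datasets. Following Dick et al. (2023), we test it only on datasets obtained by *deleting* data, so it never faces an outlier that is absent from $D$. One can delete either samples or users, and we treat both cases.

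**Deleting samples.** Here the answer is yes, up to polylogarithmic factors (Theorems 4.2 and 4.3). The optimal error is governed by dense blocks of the user–item table, and one algorithm attains it in all symmetric norms at once. The best clipping threshold can be worse by a polynomial factor.

**Deleting users.** Here the competitor knows what each user would contribute, and only participation is uncertain. No algorithm can match it, and we determine the size of the gap (Theorem 5.1). For $\ell_p$ error with $1\le p\le2$, the optimal ratio is $s^{2/(4+p)}$, up to factors polynomial in $1/\varepsilon$ and logarithms. The upper bound improves on the factor $\sqrt s$ of the Gaussian mechanism by hiding each user in noise built from the other users' data. When users may repeat an item, this benchmark also includes a uniform cap on multiplicities.

Section 2 reviews earlier work and Section 3 defines the two benchmarks. Sections 4 and 5 present the algorithms and results, and Section 6 concludes. The longer proofs are in the appendices.

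## 2 Related work

Amin et al. (2019) analyzed contribution bounding for a single count, and Liu et al. (2022) extended the analysis to histograms. Optimal rates are known when users sample from a common distribution (Liu et al., 2020; Kamath et al., 2026). Work on unknown domains includes private set union (Gopi et al., 2020) and its iterative version, which removes discovered items between rounds (Swanberg et al., 2023). Dick et al. (2026) prove near-optimal missing mass bounds for Zipfian data. We make no distributional assumptions.

Instance optimality in DP was studied by Asi and Duchi (2020). Huang et al. (2021) obtained a ratio of order $\sqrt d$ for $d$-dimensional means against a neighborhood benchmark. Dick et al. (2023) introduced subset-based optimality, achieved it in one dimension, and asked about high dimensions. Our theorems answer two versions of that question for histograms under approximate DP.

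General methods for linear queries (Hardt and Rothblum, 2010; Nikolov et al., 2013) do not give our bounds. They either pay a power of the logarithm of the number of possible records, which here is polynomial in $s$, or use advance knowledge of which records can occur. For Gaussian means, Dagan et al. (2024) and Gaucher et al. (2026) study the related cost of not knowing the covariance.

We borrow several techniques.

- The scan in Algorithm 1 is a version of the sparse vector technique with individual charging (Kaplan et al., 2021; Cohen and Lyu, 2023).
- Our lower bounds use fingerprinting (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015). The hard distribution in Theorem 5.1(b) is a version of the padded code of Peter et al. (2024).
- Noise with an unreleased empirical covariance appears in Brown et al. (2021), and is combined with leverage filtering in Brown et al. (2023).
- Leverage reweighting and subsampling appear in Cohen et al. (2015).
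- The privacy proof for Algorithm 2 takes the viewpoint of joint DP (Kearns et al., 2014). Lemma B.1 is a reconstruction argument in the spirit of Dinur and Nissim (2003).

We prove the versions that we need.

## 3 Problem formulation

There are $n$ users and a finite or countable domain $\mathcal X$ with a public ordering. User $i$ holds a possibly empty histogram $N_i\in\mathbb Z_{\ge0}^{\mathcal X}$ with $\|N_i\|_1\le C_m$. Both $n$ and $C_m$ are public. Given $D=(N_1,\dots,N_n)$, we want to estimate $\overline N(D)=\sum_iN_i$.

Two datasets are neighbors if they differ in one user's histogram. A mechanism $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(D)\in E]\le e^\varepsilon\Pr[A(D')\in E]+\delta$ for all neighbors and all events $E$. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\frac1{100n},\qquad L=\Big\lceil\log_2\frac{2nC_m}{\delta}\Big\rceil,\qquad G=cL,$$
where $c$ is a sufficiently large absolute constant. The symbol $\lesssim$ hides absolute constants. Running times assume real arithmetic and exact sampling.

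A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. For every nonempty finite $J$, it satisfies
$$\|v\|\ge\frac{\sum_{j\in J}|v_j|}{|J|}\,\|\mathbf 1_J\|,\tag{1}$$
$$\|v\|\le a\|\mathbf 1_J\|\quad\text{if }\|v\|_\infty\le a\text{ and }\|v\|_1\le a|J|.\tag{2}$$
For (1), average over permutations of $J$. For (2), note that $v/a$ is a convex combination of signed indicators of sets of size at most $|J|$.

In the next two definitions, the infimum ranges over all $(\varepsilon,\delta)$-DP mechanisms.

**Definition 3.1 (Sample deletion).** Write $D'\preceq D$ if $N_i'\le N_i$ coordinatewise for all $i$. For a symmetric norm, let
$$\mathrm{OPT}(D,r)=\inf_A\ \max_{\substack{D'\preceq D\\ \|\overline N(D)-\overline N(D')\|\le r}}\mathbb E\|A(D')-\overline N(D')\|.$$

**Definition 3.2 (User deletion).** For $T\subseteq[n]$ and an integer $h\ge1$, let $D_{T,h}$ give the histogram $\min(N_i,h)$ to each $i\in T$ and the empty histogram to every other user. Put
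$$\mathrm{err}_p(A,D)=\big(\mathbb E\|A(D)-\overline N(D)\|_p^p\big)^{1/p},\qquad \mathrm{UOPT}_p(D)=\inf_A\max_{T,h}\mathrm{err}_p(A,D_{T,h}).$$

If every user holds a set of items, the cap $h$ has no effect.

## 4 Optimal contribution bounding against all mechanisms

### 4.1 Characterizing the optimal error

Counts are hard to release when they depend on very few users. They are also hard to release when a small group of users is responsible for very many of them. We show that these are the only two obstacles.

**Definition 4.1.** A *block* of $D$ consists of a set $T$ of users, a nonempty set $J$ of items, and integers $k,h\ge1$ such that:

1. for every $j\in J$, at least $k$ users $i\in T$ have $N_{ij}\ge h$;
2. either $k\le1/\varepsilon$ or $|J|\ge128\,\varepsilon^2k|T|$.

Let $\Phi(D)$ be the maximum of $hk\|\mathbf 1_J\|$ over all blocks, with $\Phi(D)=0$ for the empty dataset.

**Theorem 4.2.** For every dataset and every symmetric norm,
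$$\mathrm{OPT}(D,\Phi(D))\ge\Phi(D)/12 .$$

The proof is in Appendix A.1. In $\ell_1$, the theorem says that deleting at most $\Phi(D)$ samples forces error $\Phi(D)/12$. The neighborhood cannot be made substantially smaller, since a constant mechanism shows that $\mathrm{OPT}(D,r)\le r$.

### 4.2 Achieving the optimal error privately

Algorithm 1 visits items from the most frequent to the least frequent and uses a separate contribution bound at each frequency level. A user who exceeds a bound is postponed to a later phase with fewer users. Data is discarded only when a block accounts for the loss.

**Algorithm 1: Histogram estimation with level-wise contribution bounds**

Start with $\widehat N=0$. For each power of two $h\le C_m$, let $S_i$ be the set of items $j$ such that the binary expansion of $N_{ij}$ contains $h$. Set $W=[n]$ and run the following *phase* for $m=n,n/2,n/4,\dots$ while $m\ge1$.

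1. Set $T\leftarrow W$ and $W\leftarrow\emptyset$.
2. For each *level* $t=2^{\lceil\log_2n\rceil},2^{\lceil\log_2n\rceil-1},\dots$ with $t\ge G^3/\varepsilon$:
   - **(a) Scan.** Set $J=\emptyset$ and $K_t=\lceil(\varepsilon t/G^3)^2\rceil$. Visit the items occurring in $D$ in order. At item $j$, let $c_j$ be the number of $i\in T$ with $j\in S_i$ and $|S_i\cap J|<K_t$. Add $j$ to $J$ with probability $1/(1+e^{-G(c_j-t)/t})$. If $J$ ends up empty, go to the next level.
   - **(b) Choose the bound.** Set $K=8Lt|J|/m$. If $K\ge K_t$, go to step 3.
   - **(c) Postpone.** Move every user with $|S_i\cap J|>K$ from $T$ to $W$.
   - **(d) Measure.** For each $j\in J$, draw $|\{i\in T:j\in S_i\}|+\mathcal N(0,KG^4/\varepsilon^2)$. Clamp the result to $[0,4t]$, multiply by $h$, and add it to $\widehat N_j$. Then remove $J$ from $S_i$ for every $i\in T$.
3. Discard the users in $T$ and what remains of their sets.

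Return $\widehat N$.

**Theorem 4.3.** Algorithm 1 is $(\varepsilon,\delta)$-DP and makes $O(L^3)$ passes over the sorted data. For every dataset and every symmetric norm,
$$\mathbb E\|\widehat N-\overline N(D)\|\lesssim L^7\,\Phi(D).$$

The proof is in Appendices A.2 and A.3. The algorithm depends on neither the norm nor the domain size.

**Corollary 4.4.** For every $r\ge\Phi(D)$, including $r=\infty$,
$$\Phi(D)/12\le\mathrm{OPT}(D,r)\lesssim L^7\Phi(D),$$
and the error of Algorithm 1 on $D$ is $O(L^7)\,\mathrm{OPT}(D,r)$.

*Proof.* A block of $D'\preceq D$ is a block of $D$, so $\Phi(D')\le\Phi(D)$. Now apply Theorems 4.2 and 4.3. ∎

**Comparison with Liu et al. (2022).** Take $\varepsilon=1$ and $n=s^3$. Give each user one copy of each of $s$ common items and one rare item. Each of the $s^2$ rare items is shared by $s$ users.

In a block with $k\ge2$, at most $|T|/k\le|J|/2$ items are rare. Hence $|J|\le2s$, and $k\le|T|$ gives $k\le\sqrt s$. It follows that $\Phi(D)\le2s^2$ in $\ell_1$.

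Now clip at any threshold $C$. On each rare item, $\ell_1$ clipping, deterministic or randomized, has bias at least $s-C$ and noise of scale $C$. Clipping in $\ell_2$ has bias at least $s-C\sqrt s$ and noise of scale at least $C$. Conditioning on negative noise gives total errors $\Omega(s^3)$ and $\Omega(s^{5/2})$ respectively, with or without suppression of small counts. Algorithm 1 has error $\tilde O(s^2)$.

## 5 Optimal competitive ratio under user deletion

Let $s(D)=\max_i\|N_i\|_0$ be the largest number of distinct items held by one user.

**Theorem 5.1.** Fix $p\in[1,2]$.

(a) There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm $A$ such that, for every $D$,
$$\mathrm{err}_p(A,D)\le(L/\varepsilon)^{O(1)}\,s(D)^{2/(4+p)}\,\mathrm{UOPT}_p(D).$$

(b) Let $s\le\min(C_m,|\mathcal X|)$ and $n\ge s^{2/(4+p)}$. For every $(\varepsilon,\delta)$-DP algorithm $A$, there is a dataset in which users hold subsets of $s$ fixed items and
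$$\mathrm{err}_p(A,D)>c'\varepsilon\,s^{2/(4+p)}\,\mathrm{UOPT}_p(D).$$
Here $c'>0$ is an absolute constant.

The idea behind (a) is that an accurate private competitor can exist only if most users are close to linear combinations of the others. Gaussian noise shaped by the users' own vectors then hides them. The difficulty is to identify the exceptional users, since removing one can expose another. We avoid such cascades by halving the isotropic noise and the weights of exposed users simultaneously.

**Algorithm 2: Estimation with data-dependent noise**

The input consists of $s\le 2C_m$ and vectors $x_1,\dots,x_n\in[0,1]^{\mathcal X}$, each with at most $s$ nonzero entries. Put $R=s^{2/(4+p)}$ and $\gamma=(\varepsilon/G)^{12}$. Start with the estimate $0$ and $W=[n]$. Run the following phase for $m=n,n/2,\dots$ while $m\ge1/\gamma$.

1. Set $T\leftarrow W$ and $W\leftarrow\emptyset$. Let $V$ be the set of all items occurring in the input.
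2. For each level $t=2^{\lceil\log_2n\rceil},2^{\lceil\log_2n\rceil-1},\dots$ with $t\ge R/\gamma$:
   - **(a)** Set $\alpha=R/t$, $\sigma=\sqrt{s/\gamma}$, and $w_i=1$ for $i\in T$. In terms of the current values, define
   $$y_i=w_ix_i|_V,\qquad M=\sigma^2I+\alpha\sum_{i\in T}y_iy_i^\top,\qquad \ell_i=y_i^\top M^{-1}y_i .$$
   - **(b)** Repeat while $\sigma>\gamma^{-1/2}$. Flag each $i\in T$ with $\ell_i+\mathcal N(0,\gamma^2/(256G))>\gamma/8$. If the number of flags plus $\mathcal N(0,1/\gamma)$ exceeds $m/(4L^2)$, go to (c). Otherwise halve $\sigma$ and the weights of the flagged users.
   - **(c)** Store $M_t=M$ and $V_t=V$. Move all users with $w_i<1$ from $T$ to $W$. If $\sigma>t/G$, go to step 3.
   - **(d)** Draw $\sum_{i\in T}x_i|_V+\mathcal N(0,M_t)$. Let $J_t$ be the set of coordinates exceeding $t$, and remove $J_t$ from $V$.
3. For each level that reached (d), draw a fresh vector $\sum_{i\in T}x_i|_{V_t}+\mathcal N(0,M_t)$. Add its restriction to $J_t$ to the estimate.

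Return the estimate with each coordinate clamped to $[0,n]$.

For general histograms, use the decomposition
$$N_i=\min(N_i,1)+\sum_{h=1,2,4,\dots\le C_m}h\cdot\frac{\min(N_i,2h)-\min(N_i,h)}h .\tag{3}$$
We call the first term and each fraction a *layer*. For each power of two $s\le2C_m$, form the *class* of users with $s/2<\|N_i\|_0\le s$. Run Algorithm 2 on each layer of each class, giving the zero vector to users outside the class. Combine the results according to (3). Appendix B proves Theorem 5.1 with this algorithm.

**Remark on the cap.** For set-valued data, both parts of Theorem 5.1 concern the removal of users alone. For repeated items, the proof of (a) uses the cap in Definition 3.2. We do not know whether the exponent is the same without it.

## 6 Conclusion

Dense user–item blocks determine the error of private histogram estimation under sample deletion, and adaptive contribution bounding attains that error against all mechanisms. Against a competitor that knows each user's contribution, the optimal loss in $\ell_1$ is $s^{2/5}$ up to logarithms, at constant $\varepsilon$.

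We have not optimized the logarithmic factors and make no claim about practical performance. Pure DP remains open, as does the uncapped user-deletion benchmark for repeated items.

## A Detailed proofs for sample deletion

### A.1 Proof of Theorem 4.2

Let $T_j\subseteq T$ have size $k\le n$ for each $j\in J$, and let $0<\kappa\le1/2$. Choose $q_j$ independently for each $j$. With probability $\kappa$, draw it from the density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. Otherwise draw it uniformly from $\{0,1\}$.

Given $q$, draw independent bits $z_{ij}\sim\mathrm{Bernoulli}(q_j)$ for $i\in T_j$. Put $\bar z_j=k^{-1}\sum_{i\in T_j}z_{ij}$.

**Lemma A.1.** Let $a(z)\in[0,1]^J$ be $(\varepsilon,\delta)$-DP with respect to changing one row of $z$. If $k\le1/\varepsilon$ or $\kappa|J|\ge64\varepsilon^2k|T|$, then
$$\mathbb E\|a(z)-\bar z\|_1\ge|J|/12.$$

*Proof.* Let $f_j(q)=\mathbb E[a_j\mid q_j=q]$, which is a polynomial in $q$. Put $\Delta=\sum_j(f_j(1)-f_j(0))$. The events $q_j\in\{0,1\}$ contribute at least $(|J|-\Delta)/4$ to the error, so it suffices to show that $\Delta\le2|J|/3$.

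Outputs on neighbors are within total variation distance $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)\le\varepsilon/2+\delta$. If $k\le1/\varepsilon$, this gives $f_j(1)-f_j(0)\le k(\varepsilon/2+\delta)\le0.51$.

For the other case, define
$$Z_{ij}=\frac\pi\kappa\cdot\frac{z_{ij}-q_j}{\sqrt{q_j(1-q_j)}}$$
when $0<q_j<1$, and $Z_{ij}=0$ otherwise. Then $\mathbb EZ_{ij}^2=\pi^2/\kappa$ and $\mathbb E|Z_{ij}|\le\pi$. Differentiating the Bernoulli likelihood gives
$$q(1-q)f_j'(q)=\sum_{i\in T_j}\mathbb E[a_j(z_{ij}-q)\mid q_j=q].$$
Integrating, we obtain $\Delta=\sum_i\mathbb EY_i$, where $Y_i=\sum_{j:\,i\in T_j}a_jZ_{ij}$.

Let $d_i$ be the number of terms in $Y_i$. Define $Y_i'$ using the same $Z_{ij}$, but evaluating $a$ after row $i$ has been resampled given $q$. Conditional independence gives $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le\pi^2d_i/\kappa$.

Condition on $q$ and both inputs, apply privacy to the positive and negative parts of $Y_i$, and then average. This yields
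$$\mathbb EY_i\le e^\varepsilon\mathbb E(Y_i')_+-e^{-\varepsilon}\mathbb E(Y_i')_-+\delta\sum_j\mathbb E|Z_{ij}|\le4\varepsilon\sqrt{d_i/\kappa}+4\delta d_i,$$
where we used $\mathbb E(Y_i')_\pm=\mathbb E|Y_i'|/2$ and $\pi\sinh\varepsilon\le4\varepsilon$. Since $\sum_id_i=k|J|$, Cauchy–Schwarz gives
$$\Delta\le4\varepsilon\sqrt{k|T||J|/\kappa}+4\delta k|J|\le0.54|J|.\qquad∎$$

To prove the theorem, take a block attaining $\Phi(D)$. For each $j\in J$, let $T_j$ consist of $k$ users of $T$ with $N_{ij}\ge h$. Draw $z$ with $\kappa=1/2$, and form $D(z)$ by subtracting $h(1-z_{ij})$ from $N_{ij}$ for $j\in J$ and $i\in T_j$. The deleted histogram is at most $hk\mathbf 1_J$, so its norm is at most $\Phi(D)$.

For $j\in J$ we have $\overline N_j(D(z))=\overline N_j(D)-hk+hk\bar z_j$. Shifting, rescaling and clamping the output of any private $A$ therefore gives an estimator to which Lemma A.1 applies. So the expected $\ell_1$ error of $A$ on $J$ is at least $hk|J|/12$. By (1), its expected error in the given norm is at least $\Phi(D)/12$, on average over $z$ and hence for some $z$. ∎

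### A.2 Privacy of Algorithm 1

Let $D'$ be $D$ with user $i$ emptied. It suffices to show that the outputs on $D$ and $D'$ are $(\varepsilon/2,\delta/3)$-indistinguishable, since any two neighbors are joined by two such steps.

First modify the run on $D'$ so that it scans all items of $D$. Each extra item has count zero and is accepted with probability at most $e^{-G}$ per scan. There are at most $L^3$ scans, so the output law changes by at most $L^3C_me^{-G}$ in total variation.

Consider the transcript of all scan decisions and noisy counts. Each user's state is determined by that user's data and the transcript. Put $\lambda=G/\varepsilon$. At level $t$ put $\eta=G/t$, so that $\lambda\eta\le1/5$.

A scan decision $b\in\{0,1\}$ has different conditional laws in the two runs only if user $i$ is counted in $c_j$. In that case the two laws $P,Q$, taken in either order, have log-odds differing by $\eta'=\pm\eta$. Write $r=P(1)$ and $\zeta=5\lambda^2\eta^2$. Then
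$$\begin{aligned}
\mathbb E_P\big[(P(b)/Q(b))^\lambda e^{-\zeta b}\big]
&=(1-r+re^{-\eta'})^\lambda(1-r+re^{\lambda\eta'-\zeta})\\
&\le\exp\big(r[\lambda\eta^2-\zeta+4\lambda^2\eta^2]\big)\le1 .
\end{aligned}$$
Here we used $1+x\le e^x\le1+x+x^2$ for $x\le1$, and $|\lambda\eta'-\zeta|\le2\lambda\eta$.

User $i$ is counted in at most $K_t$ accepted items. Multiplying the conditional inequalities bounds the logarithm of the $\lambda$-th moment of a whole scan's likelihood ratio by $\zeta K_t\le10/G^2$. Step (d) has $\ell_2$ sensitivity at most $\sqrt K$, so its log-moment is at most $\lambda(\lambda+1)\varepsilon^2/(2G^4)\le1/G^2$.

The total log-moment is at most $11L^3/G^2\le G/4$. By Markov's inequality, in either direction the privacy loss exceeds $\varepsilon/2$ with probability at most $e^{-G/4}$. Together with the initial modification, this proves the claim when $c$ is large. ∎

### A.3 Error of Algorithm 1

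**Lemma A.2.** Suppose $|T|\le m$ and every item of a nonempty set $J$ is held at least $h$ times by each of at least $t>0$ users of $T$. Then
$$hu\|\mathbf 1_J\|\lesssim\Phi(D),\qquad\text{where }u=\min\Big\{t,\ \varepsilon^{-1}\max\big(1,\sqrt{t|J|/m}\big)\Big\}.$$

*Proof.* If $u\le512/\varepsilon$, use the block with $k=\min(\lceil t\rceil,\lfloor1/\varepsilon\rfloor)$.

Otherwise $512<u\le t$ and $\varepsilon^2u^2\le t|J|/m$. Form $T'$ by keeping each user of $T$ independently with probability $q=u/(64t)$. Put $k=\lceil u/128\rceil\le u/64$. Each item retains at least $u/64\ge8$ of its holders in expectation. By Chebyshev's inequality, it retains at least $k$ with probability at least $1/2$.

Let $J'$ be the set of items that do. Then
$$\mathbb E\Big[\frac{|J'|}{|J|}-\frac{|T'|}{4qm}\Big]\ge\frac14,$$
so some outcome has $|J'|\ge|J|/4$ and $|T'|\le4qm$. For this outcome,
$$128\varepsilon^2k|T'|\le\varepsilon^2u^2m/(8t)\le|J'|.$$
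Thus $(T',J',k,h)$ is a block. Finally, $\|\mathbf 1_{J'}\|\ge\|\mathbf 1_J\|/4$ by (1). ∎

Call a run *good* if every scan rejects all items with $c_j<t/2$ and accepts all items with $c_j>2t$, and every Gaussian is within $\sqrt G$ standard deviations of its mean. A run is bad with probability $O(L^3nC_me^{-G/2})$.

The error is always supported on the items of $D$, and its entries are $O(L^3nC_m)$. These items form a block with $k=h=1$, so bad runs contribute $O(\Phi(D))$ to the expected error. Now fix a good run.

**Invariants.** The *degree* of $j$ is the number of $i\in T$ with $j\in S_i$. We claim that all degrees are at most $4t$ at the start of level $t$. This holds at the first level.

If the phase continues past level $t$, every user still in $T$ had $|S_i\cap J|<K_t$ and was counted throughout the scan. Items outside $J$ therefore have degree at most $2t$, and items in $J$ have been removed. This proves the claim.

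Step (c) consequently postpones at most $4t|J|/K=m/(2L)$ users. There are at most $L$ levels, so a phase ends with $|W|\le m/2$. Hence $|T|\le m$ in every phase, and $W$ is empty after the last one. The error thus consists only of measurement noise and data discarded in step 3.

**Measurement noise.** In step (d), the error on each $j\in J$ is at most
$$h\min\{4t,\ G^{5/2}\sqrt K/\varepsilon\}\lesssim L^3h\min\{t,\ \varepsilon^{-1}\sqrt{t|J|/m}\}.$$
Each such item had degree at least $t/2$ at the start of the level. By Lemma A.2, this error vector has norm $O(L^3\Phi(D))$. All measurements together contribute $O(L^6\Phi(D))$.

**Discarded data.** Let $v$ be the degree vector at step 3. For each power of two $u\le n$, put $J_u=\{j:u\le v_j<2u\}$. Then $\|v\|\le2\sum_uu\|\mathbf 1_{J_u}\|$. We show, for each nonempty $J_u$, that
$$hu\|\mathbf 1_{J_u}\|\lesssim L^{7/2}\Phi(D).\tag{4}$$
If the phase ran out of levels, then $u\le4G^3/\varepsilon$, and Lemma A.2 gives (4).

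Otherwise the phase stopped in step (b) at some level $t$. Then $u\le4t$ and
$$t|J|/m\ge K_t/(8L)\gtrsim\varepsilon^2t^2/L^7 .$$
Lemma A.2 gives $ht\|\mathbf 1_J\|\lesssim L^{7/2}\Phi(D)$. If $u|J_u|\le4t|J|$, then (4) follows from (2). If not, then $u|J_u|/m\gtrsim\varepsilon^2u^2/L^7$, and (4) follows from Lemma A.2 applied to $J_u$.

There are at most $L^3$ choices of $(h,m,u)$. Summing (4) over them completes the proof of Theorem 4.3. ∎

## B Detailed proofs for user deletion

### B.1 Structure implied by an accurate competitor

**Lemma B.1.** Let $z$ be uniform on $\{0,1\}^S$. Let $a(z)$ be integrable and $(2,1/50)$-DP with respect to changing one bit. For vectors $x_i$, put $e=\sum_{i\in S}z_ix_i-a(z)$. There are random variables $u_i$ with $|u_i|\lesssim1$ and $x_i=\mathbb E[u_ie]$. Consequently,
$$\sum_j\max_i|x_{ij}|^p\lesssim\mathbb E\|e\|_p^p,\qquad\|Y\|_*\lesssim\sqrt{|S|\,\mathbb E\|e\|_2^2},\tag{5}$$
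where $Y$ is any matrix with rows $w_ix_i$, $w_i\in[0,1]$, and $\|\cdot\|_*$ is the nuclear norm.

*Proof.* Let $\rho_i=\mathbb E[z_i\mid a,z_{-i}]$ and $v_i=\mathbb E[\rho_i(1-\rho_i)]$. By privacy, any guess of $z_i$ from $(a,z_{-i})$ errs with probability at least $0.98/(1+\exp 2)$. Hence $v_i\ge\frac12\mathbb E\min(\rho_i,1-\rho_i)\gtrsim1$.

The vector $e-z_ix_i$ is a function of $(a,z_{-i})$, so $\mathbb E[(z_i-\rho_i)e]=v_ix_i$. Take $u_i=(z_i-\rho_i)/v_i$.

The first bound in (5) follows from Jensen's inequality. For the second, $Y$ is the expectation of the rank-one matrix $(w_iu_i)_i\,e^\top$, whose nuclear norm is $O(\sqrt{|S|}\,\|e\|_2)$. ∎

Call an input to Algorithm 2 *$\beta$-easy* if at most $\beta$ items occur in it and there is a $(2,1/50)$-DP map $a$ on $\{0,1\}^n$ with
$$\mathbb E\Big\|a(z)-\sum_iz_ix_i\Big\|_p^p\le\beta\quad\text{for every }z.$$
The algorithm knows neither $a$ nor $\beta$.

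**Lemma B.2.** Consider a $\beta$-easy input. Let $|T|\le m$ and $t\ge R$. Let $V$ be a set of occurring items with $\sum_{i\in T}x_{ij}\le4t$ for all $j\in V$. For any $\sigma>0$ and weights $w_i\in[0,1]$, define $\alpha,y_i,M,\ell_i$ as in step 2(a). Then, for $0<g\le1$,
$$|\{i\in T:\ell_i>g\}|\lesssim\frac{1}{g\sigma}\sqrt{\frac{Lm\beta t}{R^{p/2}}}.$$

*Proof.* Sample $S\subseteq T$ by including each user independently with probability $\alpha$. Put
$$M_S=\sigma^2I+\sum_{i\in S}y_iy_i^\top,\qquad\tau_i=y_i^\top M_S^{-1}y_i .$$
We bound $\mathbb E\sum_{i\in S}\tau_i$ from both sides.

*Upper bound.* Let $b=\max(1,\max_{j\in V}\sum_{i\in S}x_{ij})$ and $\theta=\sqrt{bL}$. Each column sum has mean at most $4R$, and $\log|V|\lesssim L$. A Chernoff bound gives $\mathbb Eb\lesssim R+L$. By concavity, $\mathbb E\theta^{2-p}\lesssim LR^{1-p/2}$.

Fix $S$, and let $z$ be uniform on $S$ and zero elsewhere. Write $f_j=\sum_iz_ix_{ij}$. Let $\hat f_j$ and $\hat a_j$ be $f_j$ and $a_j(z)$ clamped to $[\mathbb E_zf_j-\theta,\mathbb E_zf_j+\theta]$. By Hoeffding's inequality, $\Pr[f_j\ne\hat f_j]\le2e^{-2L}\le n^{-2}$, so $\mathbb E(f_j-\hat f_j)^2\le1$. Also,
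$$(\hat f_j-\hat a_j)^2\le(2\theta)^{2-p}|f_j-a_j|^p .$$
Since $|V|\le\beta$, we get $\mathbb E\sum_{j\in V}(f_j-\hat a_j)^2\lesssim\theta^{2-p}\beta$.

Let $Y$ have rows $y_i$ for $i\in S$, and singular values $\varsigma_k$. Applying (5) to the private map $\hat a$ gives
$$\sum_{i\in S}\tau_i=\sum_k\frac{\varsigma_k^2}{\varsigma_k^2+\sigma^2}\le\frac{\|Y\|_*}{2\sigma}\lesssim\frac{\sqrt{|S|\theta^{2-p}\beta}}\sigma .$$
Averaging over $S$ and using Cauchy–Schwarz,
$$\mathbb E\sum_{i\in S}\tau_i\lesssim\sigma^{-1}\sqrt{\alpha mLR^{1-p/2}\beta}.\tag{6}$$

*Lower bound.* For positive definite $B$, the inequality $y^\top B^{-1}y\le g$ is equivalent to $yy^\top\preceq gB$. Suppose $\Pr[\tau_i\le g/4\mid i\in S]\ge1/2$. Taking conditional expectations gives
$$\tfrac12y_iy_i^\top\preceq\tfrac g4\,\mathbb E[M_S\mid i\in S]\preceq\tfrac g4(M+y_iy_i^\top),$$
and hence $\ell_i\le g$. So each user with $\ell_i>g$ contributes at least $\alpha g/8$ to the left side of (6). Dividing by $\alpha g/8$ and substituting $\alpha=R/t$ proves the lemma. ∎

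### B.2 Privacy in Theorem 5.1(a)

Again it suffices to prove $(\varepsilon/2,\delta/3)$-indistinguishability between $D$ and the dataset $D'$ in which user $i$ is emptied. Only the runs for that user's class are affected.

Modify the runs on $D'$ to use the item lists of the corresponding runs on $D$. The extra coordinates affect no score $\ell_l$. In step 2(d) they are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma\le t/G$. The output law therefore changes by at most $L^3C_me^{-G^2/2}$.

For the analysis, let the transcript contain:

- the noisy scores of all users other than $i$;
- the noise added to user $i$'s scores;
- the noisy flag counts;
- the vectors drawn in steps 2(d) and 3.

Write $P$ and $Q$ for its laws on $D$ and $D'$. Given either dataset, the transcript determines the entire state. The other users' weights and memberships, as well as $\sigma$, $V$ and the output, are the same functions of the transcript under both laws.

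**Bounded scores.** Suppose every score noise has magnitude at most $\gamma/16$. We claim that under $P$, $\ell_l\le\gamma$ for all $l\in T$ throughout steps 2(a) and 2(b). This holds initially, because $\|x_l\|_2^2\le s$.

A halving replaces $M$ by some $M'\succeq M/4$. A flagged user's vector is halved, so that user's score does not increase. An unflagged user's score was at most $3\gamma/16$ and grows by a factor of at most four. This proves the claim.

Let $\tilde P$ follow the transition laws of $P$ until the claimed inequality first fails, and those of $Q$ afterwards. Its total variation distance from $P$ is at most $2nL^4e^{-G/2}$. To compare $\tilde P$ with $Q$, we only need to consider histories on which the inequality has always held.

**One step.** Put $y=y_i$ if $i\in T$ under $P$, and $y=0$ otherwise. Then $M_P=M_Q+\alpha yy^\top$. For $l\ne i$, the Sherman–Morrison formula gives
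$$0\le\ell_l^Q-\ell_l^P=\frac{\alpha(y_l^\top M_P^{-1}y)^2}{1-\alpha y^\top M_P^{-1}y}\le2\gamma^2 .$$
Because $\alpha\sum_ly_ly_l^\top\preceq M_P$, these differences sum to at most $2\gamma$. The two score vectors are therefore within $\ell_2$ distance $2\gamma^{3/2}$, which is $32\sqrt{\gamma G}$ standard deviations of their noise.

Given the noisy scores, the flag counts differ by at most one. This is $\sqrt\gamma$ standard deviations of their noise.

In a vector draw, the covariances differ by $\alpha yy^\top$, where $y$ has its value from the moment $M_t$ was stored. The means differ by $0$ or $y$, since a user still in $T$ had weight one. After whitening by $M_Q$, the two laws differ in a single direction. In that direction they are $\mathcal N(0,1)$ and $\mathcal N(\mu,1+\alpha\nu^2)$, where $\mu^2\le\nu^2=y^\top M_Q^{-1}y\le2\gamma$. Their log-density ratio is $O(\sqrt{\gamma G})$ on $[-2\sqrt G,2\sqrt G]$.

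In all three cases, the transition laws are $(O(G\sqrt\gamma),2e^{-G/2})$-indistinguishable.

**Composition.** There are $O(L^4)$ steps over all layers, phases and levels. Since $\sqrt\gamma=(\varepsilon/G)^6$, basic composition bounds the total privacy loss by $\varepsilon/2$ when $c$ is large. The additive terms, including the two total variation corrections, total at most $\delta/3$. ∎

### B.3 Error in Theorem 5.1(a)

In this subsection, $\lessapprox$ hides factors $(L/\varepsilon)^{O(1)}$.

**Lemma B.3.** On a $\beta$-easy input, the output $\hat x$ of Algorithm 2 satisfies
$$\mathbb E\Big\|\hat x-\sum_ix_i\Big\|_p^p\lessapprox\beta R^p.$$

*Proof.* The $p$-th power of the error is always at most $\beta n^p$. We may therefore assume that every Gaussian coordinate is within $\sqrt G$ standard deviations of its mean, since the complementary event has probability at most $n^{-2}$.

*Invariants.* At the start of level $t$, we have $\sum_{i\in T}x_{ij}\le4t$ for all $j\in V$. This holds at the first level. Assuming it at level $t$, the diagonal entries of $M_t$ are at most $\sigma^2+4R$. The noise in step 2(d) is then at most $t/2$ per coordinate, because $\sigma\le t/G$ and $R\le\gamma t$. Items left in $V$ have sum at most $2t$, which continues the induction. Items in $J_t$ have sum at least $t/2$.

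The noise in a flag count is at most $\sqrt{G/\gamma}\le m/(8L^2)$. Each of the at most $L^2$ halvings in a phase therefore affects at most $m/(2L^2)$ users. Hence $|T|\le m$ in every phase, and
$$|J_t|\le\min(\beta,\,2ms/t).\tag{7}$$

*The noise level.* Step 2(b) ends either with $\sigma\le\gamma^{-1/2}$, or with at least $m/(8L^2)$ flagged users. Each flagged user has $\ell_i>\gamma/16$. In the second case, Lemma B.2 gives
$$\sigma\lessapprox\sigma_t:=\sqrt{\frac{\beta t}{mR^{p/2}}}.\tag{8}$$

*Measurement noise.* The $p$-th power of the norm of the noise added on $J_t$ in step 3 is $\lessapprox|J_t|(R^{p/2}+\sigma_t^p)$. The first term is at most $\beta R^p$. For the second, (7) and the identity $s=R^{2+p/2}$ give
$$|J_t|\sigma_t^p\le\beta^{1-p/2}\Big(\frac{2ms}t\Big)^{p/2}\Big(\frac{\beta t}{mR^{p/2}}\Big)^{p/2}\le2\beta R^p .$$

*Discarded data.* Users who finish a phase in $T$ are counted on every $J_t$. What is lost is their sum $v$ on the remaining items. If the levels ran out, then $\|v\|_\infty\le4R/\gamma$, so $\|v\|_p^p\lessapprox\beta R^p$.

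Otherwise the phase stopped at a level with $\sigma>t/G>\gamma^{-1/2}$. By (8), $t\lessapprox\sigma_t$, which means $m\lessapprox\beta/(tR^{p/2})$. Since $t\ge R$ and $p\le2$,
$$\|v\|_p^p\le ms(4t)^{p-1}\lessapprox\beta R^2t^{p-2}\le\beta R^p .$$

Fewer than $1/\gamma$ users remain after the last phase, and the $p$-th power of the norm of their sum is at most $\beta\gamma^{-p}$. Every other user finishes exactly one phase in $T$. The triangle inequality over these $O(L^2)$ error vectors proves the lemma. ∎

Now let $A'$ be any $(\varepsilon,\delta)$-DP mechanism, and put $B=\max_{T,h}\mathrm{err}_p(A',D_{T,h})$. The first bound in (5), applied to the uncapped histograms, gives $\sum_j\max_iN_{ij}^p\lesssim B^p$. So the layer of (3) with multiplier $h$ contains $O((B/h)^p)$ items.

Fix a class. For $z\in\{0,1\}^n$, let $T$ be the set of its members with $z_i=1$, and define
$$a(z)=\big(A'(D_{T,2h})-A'(D_{T,h})\big)/h .$$
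This map is $(2\varepsilon,2\delta)$-DP and estimates the corresponding sum with $p$-th moment error at most $(2B/h)^p$. For the first layer of (3), use $a(z)=A'(D_{T,1})$ and $h=1$.

Each input to Algorithm 2 is therefore $O((B/h)^p)$-easy. By Lemma B.3, its contribution to $\mathrm{err}_p$, after multiplication by $h$, is $\lessapprox RB$. Empty classes contribute nothing, and nonempty classes have $s<2s(D)$. Summing over the $O(L^2)$ runs and taking the infimum over $A'$ proves part (a). ∎

### B.4 Proof of Theorem 5.1(b)

Let
$$k=\max\big\{1,\lfloor(s/128)^{2/(4+p)}\rfloor\big\},\qquad\kappa=k^{-p/2}/2.$$
Use the distribution of Appendix A.1 with $|J|=s$ and $T_j=T=[k]$. Set $N_{ij}=z_{ij}$ and leave the other users empty. Either $k=1$ or $\kappa s\ge64k^2$, so Lemma A.1 applies. With Jensen's inequality, it gives
$$\mathbb E_D\,\mathrm{err}_p(A,D)^p\ge s(k/12)^p .\tag{9}$$

For a fixed $D$, consider the following competitor. On any input, let $b_i$ indicate whether user $i$ is nonempty. Draw independent $\xi_0,\dots,\xi_k\sim\mathrm{Lap}(2/\varepsilon)$ and output
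$$\Big(\xi_0+\sum_{i\le k}b_i\Big)N_1+\sum_{i\le k}(b_i+\xi_i)(N_i-N_1).$$
The vectors $N_i$ are constants of this mechanism, so it is $\varepsilon$-DP. It is unbiased on every $D_{T,h}$. Its variance is $O(\varepsilon^{-2})$ on each constant column of $z$, and $O(k\varepsilon^{-2})$ on each other column.

If $F(D)$ denotes the number of nonconstant columns, then
$$\mathrm{UOPT}_p(D)^p\lesssim H(D):=\varepsilon^{-p}\big(s+k^{p/2}F(D)\big).$$
Since $\mathbb EF(D)\le\kappa s$, we have $\mathbb EH(D)\le2s\varepsilon^{-p}$. Comparing with (9), some $D$ satisfies
$$\mathrm{err}_p(A,D)^p\ge\tfrac12(\varepsilon k/12)^pH(D)>0 .$$
Since $k\gtrsim s^{2/(4+p)}$, this proves part (b). ∎
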